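\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}

\title{Weighted Rademacher Complexity Determines\\ Which Perturbations Can Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of weights over $\{-1,1\}^n$ is often estimated by maximizing randomly perturbed copies of the weight function. We determine which classes of perturbations can estimate the logarithm of every such sum to within $o(n)$ using $e^{o(n)}$ optimization queries. For a class closed under the symmetries of the cube, this is possible if and only if the weighted Massart lemma of Kuck, Sabharwal and Ermon is asymptotically tight \emph{on the perturbations themselves}. Adaptivity makes no difference. The proof uses a new entropy inequality for the sum of a code and a randomly permuted set. We then improve the weighted Massart lemma by a term linear in $n$ for all log-supermodular functions. It follows that any method whose perturbations preserve log-supermodularity, and whose guarantee holds for all weight functions, needs exponentially many queries to reach error $n/1000$. The linear error of the Rademacher method is therefore unavoidable for such methods.
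\end{abstract}

\section{Introduction}

Partition functions, model counts and permanents are sums of exponentially many non-negative weights. Finding the largest weight is often much easier than finding the sum. This has led to a family of methods that multiply the weight function $w$ by a random perturbation $u$, maximize the product, and infer the sum $Z(w)$ from the results.

Hashing methods take $u$ to be the indicator of random parity constraints, and approximate $Z(w)$ within a constant factor \citep{stockmeyer,wish}. The constraints can make an easy optimization problem hard. Other methods perturb each variable separately \citep{barvinok,hazan,balog}. In particular, \citet{kuck} use random signs and call the expected optimum the weighted Rademacher complexity. Their bounds hold for every $w$, and their perturbation preserves log-supermodularity, so graph cuts and submodular minimization still apply. However, their upper and lower bounds on $\ln Z(w)$ can be $\Theta(n)$ apart. They suggest trying other noise distributions. One could go further and try random couplings of any order, hard constraints, or adaptive choices.

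The limitations we know of concern particular families. \citet{bs} prove that the logistic distribution is optimal, in a precise sense, for estimating the size of a set from the expected maximum under i.i.d.\ symmetric noise. \citet{zhao} give upper and lower bounds on the density of random parity constraints needed for counting. Guarantees for sparse hashing rest on second moment calculations involving the distances between points \citep{achlioptas,zhao,meel}. These results do not cover general perturbations or general adaptive algorithms.

We give a criterion that covers both. \citet{kuck} bound the weighted Rademacher complexity of $w$ by a weighted version of Massart's lemma. We apply that lemma to $u$ instead, and call the amount by which it fails to be an equality the \emph{deficit} of $u$. A symmetric class of perturbations achieves error $o(n)$ with $e^{o(n)}$ queries exactly when its deficit vanishes (Theorem~\ref{thm:main}). \citet{kuck} observe that their estimator confuses a large Hamming ball with a small scattered set. Our theorem says that this is the only obstruction: a class that can tell a concentrated weight function from a scattered one can estimate every sum.

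We then show that log-supermodular functions have deficit bounded away from zero (Theorem~\ref{thm:lsm}). Hence no perturbation that preserves log-supermodularity can do the work of a hash function (Theorem~\ref{thm:barrier}).

\section{Background}

Let $\Omega=\{-1,1\}^n$ with $n\ge2$. We write $x\odot y$ for the coordinatewise product, $C\odot A=\{x\odot y:x\in C,\,y\in A\}$ for the sumset, and $d$ for Hamming distance. A \emph{weight function} is a map $u:\Omega\to[0,\infty)$ that is not identically zero, and $Z(u)=\sum_xu(x)$. It is \emph{log-supermodular} if $u(x)u(y)\le u(x\vee y)u(x\wedge y)$ for all $x,y$.

\begin{definition}
For $t>0$, let $\delta_t(c,u)=\max_x\{t\langle c,x\rangle+\ln u(x)\}$. The weighted Rademacher complexity at scale $t$ is $\R_t(u)=\E_c\,\delta_t(c,u)$, with $c$ uniform on $\Omega$.
\end{definition}

The quantity $\R(u)$ of \citet{kuck} is $\R_{\ln2}(u)/\ln2$. The proof of their Lemma 2 establishes the \emph{weighted Massart lemma}
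\begin{equation}\label{eq:massart}
\R_t(u)\le\ln Z(u)+n\ln\cosh t.
\end{equation}
As in their Proposition 2, the inequality of \citet{mcdiarmid} gives
\begin{equation}\label{eq:slack}
\Pr\Big[\delta_t(c,u)\ge\R_t(u)+t\sqrt{2n\ln(1/\alpha)}\Big]\le\alpha .
\end{equation}

Entropy, mutual information and divergence are in nats. Let $h$ be the binary entropy function and $h^{-1}:[0,\ln2]\to[0,1/2]$ its inverse. We use the bound $h(p)\le2\sqrt p$. The vector $N_\sigma\in\Omega$ has independent coordinates, each equal to $-1$ with probability $\sigma$. In the expression $X\odot N_\sigma$ it is independent of $X$.

Define $\Phi$ by $\Phi(p,h(q))=h\big(p(1-q)+q(1-p)\big)$. This is the entropy of the product of two independent signs with parameters $p$ and $q$. We need two classical results.

\begin{prop}[Mrs.\ Gerber's lemma; \citealp{wz}]\label{prop:mgl}
For each $p\in[0,1]$, the function $\Phi(p,\cdot)$ is convex and non-decreasing on $[0,\ln2]$.
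\end{prop}

Since $\Phi(p,\eta)\ge\eta$ with equality at $\eta=\ln2$, this function is also $1$-Lipschitz.

\begin{prop}[\citealp{marton}]\label{prop:marton}
A distribution $\nu$ and a product distribution $\mu$ on $\Omega$ can be coupled with expected Hamming distance at most $\sqrt{n\,\KL(\nu\|\mu)/2}$.
\end{prop}

\section{Problem Setup}

A \emph{class of perturbations} is any non-empty set $\U$ of weight functions on $\Omega$. It is \emph{symmetric} if it is closed under permuting and negating coordinates.

\begin{assumption}\label{oracle}
The unknown weight function $w$ is accessed through an oracle. On query $u\in\U$, the oracle returns the lexicographically first maximizer $x$ of $u(x)w(x)$, together with $w(x)$.
\end{assumption}

A $\U$-algorithm is a randomized, possibly adaptive algorithm using this oracle. It has \emph{gap} $\gamma$ if, for every $w$, its output $\psi$ satisfies
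\[
\psi\le\ln Z(w)\le\psi+\gamma
\]
with probability at least $2/3$. We count only queries and place no limit on other computation. The Rademacher method uses the queries $u(x)=2^{\langle c,x\rangle}$, and parity hashing uses indicators of affine subspaces. The single query $u\equiv1$ gives gap $n\ln2$, so the first question about a class is whether it allows gap $o(n)$.

\section{Weighted Rademacher Limits on Estimating $Z(w)$}

\begin{definition}
The deficit of a weight function and of a class at scale $t$ are
\[
D_t(u)=\frac{\ln Z(u)+n\ln\cosh t-\R_t(u)}{n},\qquad D_t(\U)=\inf_{u\in\U}D_t(u).
\]
\end{definition}

The deficit is non-negative by \eqref{eq:massart}. It is unchanged by rescaling $u$ and by symmetries of the cube. We associate to the scale $t$ the noise rate $\sigma=1/(1+e^{2t})$. If $u$ is the indicator of a set $C$, then
\[
nD_t(u)=\big[\ln|C|-n(\ln2-h(\sigma))\big]+2t\big[\E_c\,d(c,C)-\sigma n\big].
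\]
Thus codes that attain Shannon's rate--distortion bound at distortion $\sigma$ have vanishing deficit.

\subsection{Strategy}

The quantity $\delta_t(c,u)$ has two readings. It is the logarithm of the optimum when the weight function $u$ is perturbed by $e^{t\langle c,x\rangle}$. It is also the logarithm of the optimum when the weight function $e^{t\langle c,x\rangle}$, a soft Hamming ball with random center, is perturbed by $u$. In the second reading, a positive deficit means that $u$ sees the ball as exponentially lighter than it is. We can then hide the ball behind scattered weights.

In the other direction, a perturbation with small deficit contains a nearly perfect code. We show that such a code, randomly permuted and shifted, meets every set about as readily as it meets a Hamming ball of the same size. Lemmas~\ref{lem:lower}--\ref{lem:upper} and Theorem~\ref{thm:lsm} are proved in the appendix.

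\subsection{Bounding the Gap}

\paragraph{Lower bound.} This direction needs no assumption on the class.

\begin{lemma}\label{lem:lower}
If a $\U$-algorithm makes at most $Q\ge1$ queries and has gap $\gamma$, then for every $t>0$,
\[
\gamma\ge nD_t(\U)-t\sqrt{2n\ln(20Q)}-\ln(400n^2Q).
\]
\end{lemma}

\paragraph{Upper bound.} We first extract a code from a perturbation with small deficit.

\begin{lemma}\label{lem:code}
Let $n^{-1/2}\le\epsilon\le1/6$, $Z(u)=1$ and $D_t(u)\le\epsilon^2$. There is a random vector $X\in\Omega$ with
\[
H(X\odot N_\sigma)\ge(n-1)\ln2-nh(3\epsilon)
\]
such that every $x$ in its support satisfies $\ln(2^nu(x))\ge n\big(h(\sigma)-9\epsilon^2-6t\epsilon\big)$.
\end{lemma}

The main step replaces the independent noise $N_\sigma$ by an arbitrary set.

\begin{lemma}\label{lem:sumset}
There is a sequence $\kappa_n=O(n^{7/8}\ln n)$ with the following property. Let $X$ be a random vector with values in $C\subseteq\Omega$, let $A\subseteq\Omega$ be non-empty, and let $\sigma\in[0,1/2]$. For a uniformly random permutation $\pi$ of the coordinates,
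\[
\E_\pi\ln|C\odot\pi A|\ \ge\ H(X\odot N_\sigma)-\big(nh(\sigma)-\ln|A|\big)_+-\kappa_n .
\]
\end{lemma}

The permutation is necessary, since $C\odot C=C$ for a linear code. A related inequality of \citet{sw} bounds the entropy rate of a sum of two independent stationary binary processes in terms of their entropy rates. Lemma~\ref{lem:sumset} assumes no stationarity, and it keeps $X$ on the right-hand side instead of replacing it by i.i.d.\ bits. This is what lets it exploit a good code.

For $\epsilon$ as in Lemma~\ref{lem:code}, let $J=\lceil(\ln2)/\epsilon\rceil-1$. For $1\le j\le J$, let $t_j$ be the scale whose noise rate is $\sigma_j=h^{-1}(j\epsilon)$.

\begin{algorithm}[htb]
\caption{Estimate of $\ln Z(w)$ from Perturbations of Small Deficit}\label{alg}
\textbf{Inputs:} A number $\epsilon\in[n^{-1/2},1/6]$ and $u_1,\dots,u_J\in\U$ with $D_{t_j}(u_j)\le\epsilon^2$, rescaled so that $Z(u_j)=1$.

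\textbf{Output:} A number $\psi$ which lower bounds $\ln Z(w)$ with probability at least $0.95$.
\begin{enumerate}
\item Set $k=\lceil6\exp(n\epsilon+nh(3\epsilon)+\kappa_n)\rceil$.
\item For each $j\le J$, repeat the following $k$ times. Draw a uniform permutation $\pi$ and a uniform $c\in\Omega$, and use the oracle to compute $2^n\max_xu_j(c\odot\pi x)\,w(x)$.
\item Let $\hat Z$ be the largest of these $Jk$ values. Output $\psi=\ln\hat Z-\ln(20Jk)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:upper}
For a symmetric class $\U$, Algorithm~\ref{alg} is a non-adaptive $\U$-algorithm. Its gap and the logarithm of its number of queries are both $O\big(n\epsilon\ln(1/\epsilon)+n^{7/8}\ln n\big)$.
\end{lemma}

Together, the two bounds give our main result.

\begin{theorem}\label{thm:main}
For each $n$, let $\U_n$ be a symmetric class on $\{-1,1\}^n$. The following are equivalent.
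\begin{enumerate}
\item[(a)] There are $\U_n$-algorithms with $e^{o(n)}$ queries and gap $o(n)$.
\item[(b)] There are non-adaptive $\U_n$-algorithms with $e^{o(n)}$ queries and gap $o(n)$.
\item[(c)] The weighted Massart lemma is asymptotically tight on $\U_n$: for every $t>0$, $D_t(\U_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{lem:lower}. Under (c), for each fixed $\epsilon$ the inputs of Algorithm~\ref{alg} exist for all large $n$. Letting $\epsilon$ tend to zero slowly enough, Lemma~\ref{lem:upper} gives (b).
\end{proof}

\subsection{Bounding the Deficit of Log-Supermodular Functions}

For a log-supermodular function, the perturbed maximizer moves monotonically with $c$. If the deficit were small, changing one sign of $c$ would often move a bounded block of the maximizer. Many such moves could then be combined freely, and the resulting states would add too much weight to $Z(u)$. This reasoning gives an explicit improvement of \eqref{eq:massart}.

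\begin{theorem}\label{thm:lsm}
For every log-supermodular weight function $u$ and every $t>0$,
\[
\R_t(u)\le\ln Z(u)+n\ln\cosh t-\frac n{40}\,(\tanh t)^3\ln(1+e^{-2t}).
\]
\end{theorem}

The constant function has deficit $\ln(1+e^{-2t})$, so for $t\ge\ln2$ the new term is optimal up to an absolute constant. The result is similar in spirit to the absence of replica symmetry breaking in the random field Ising model \citep{chatterjee}.

A perturbation $u$ keeps $uw$ log-supermodular for every log-supermodular $w$ if and only if $u$ is itself log-supermodular. The next theorem therefore covers all such perturbations.

\begin{theorem}\label{thm:barrier}
Let $\U$ consist of all weight functions that become log-supermodular after negating some set of coordinates. There is an absolute constant $\beta>0$ such that, for large $n$, every $\U$-algorithm with at most $e^{\beta n}$ queries has gap greater than $n/1000$.
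\end{theorem}

\begin{proof}
At $t=\ln2$, Theorem~\ref{thm:lsm} gives $D_t(\U)\ge\frac1{40}(3/5)^3\ln(5/4)>0.0012$. Take $\beta=10^{-8}$. For large $n$, the two subtracted terms in Lemma~\ref{lem:lower} total less than $0.0002\,n$.
\end{proof}

\subsection{Analysis}

The class in Theorem~\ref{thm:barrier} contains unary noise of any joint distribution, including the uniform, Gaussian and Gumbel alternatives proposed by \citet{kuck}. It also contains clamping, evaluation of $w$ at a point, equality and implication constraints, and supermodular potentials of any order.

The theorem concerns guarantees that hold for every $w$, as those of the Rademacher, Gumbel and hashing methods do. It says nothing about methods that need only be correct on log-supermodular inputs. Indeed, \citet{liuyin} approximate $Z(w)$ in time $\exp(\tilde O(n^{1/3}))$ when $w$ is positive, log-supermodular and efficiently evaluable.

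On the positive side, Theorem~\ref{thm:main} shows that \emph{any} family of codes attaining the rate--distortion bound at all distortions can replace universal hashing, if error $o(n)$ and $e^{o(n)}$ queries are acceptable. The codes need not be linear, and nothing is assumed about their distance distributions.

\section{Conclusion}

We showed that the weighted Rademacher complexity of a symmetric class of perturbations decides whether the class can estimate $\ln Z$ with sublinear error. We also showed that perturbations preserving log-supermodularity fail this test, so within that class the worst-case gap of the Rademacher method can be improved by at most a constant factor.

We have not optimized the constants. In the units of \citet{kuck}, Theorem~\ref{thm:lsm} gives $\R(u)\le\log_2Z(u)+0.3202\,n$ for log-supermodular $u$, where \eqref{eq:massart} has coefficient $\log_2(5/4)\approx0.3219$. Forcing the variables to agree in blocks of five gives $\R(u)=\log_2Z(u)+0.175\,n$. We do not know the best coefficient. We also do not know whether the deficit bound in Theorem~\ref{thm:lsm} can be raised from order $t^3$ to order $t^2$ as $t\to0$.

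\section{Appendix}

We begin with the \textbf{lower bound} on the gap. We then write the deficit as a divergence and use this to \textbf{extract a code}. Next come the \textbf{sumset inequality} and the resulting \textbf{upper bound} on the gap. The last part treats \textbf{log-supermodular functions}. Throughout, every perturbation is rescaled so that $Z(u)=1$, which does not affect the oracle's answers.

\subsection{Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $D=D_t(\U)$ and $s=10nQ$. We construct two random weight functions on which the algorithm usually behaves identically.

\emph{The scattered weights.} Let $w_0(x)=2^{L_x}$, where the $L_x\in\{0,\dots,n\}$ are independent and $\Pr[L_x\ge j]=2^{-j}$ for $0\le j\le n$. Then $\E w_0(x)=1+n/2\le2n$. With probability at least $0.95$,
\begin{equation}\label{eq:e1}
Z(w_0)\le40n2^n.
\end{equation}
We claim that, with probability at least $0.95$, every query $u$ made on input $w_0$ satisfies
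\begin{equation}\label{eq:e2}
\max_xu(x)w_0(x)\ge1/s.
\end{equation}
First fix $u$. If some $x$ has $su(x)\ge1$, then \eqref{eq:e2} holds because $w_0\ge1$. Otherwise, each $x$ with $su(x)\ge2^{-n}$ witnesses \eqref{eq:e2} with probability at least $su(x)/2$. These probabilities sum to at least $(s-1)/2$, so \eqref{eq:e2} fails with probability at most $e^{-(s-1)/2}$.

Now fix the algorithm's random choices. On inputs of the form $w_0$, each query has at most $(n+1)2^n\le4^n$ possible answers. Hence at most $4^{nQ}$ different queries can ever be made on such inputs. The claim follows from a union bound, as $4^{nQ}e^{-(s-1)/2}<0.05$.

\emph{The hidden ball.} Draw $c\in\Omega$ uniformly and independently. Let $v(x)=\Lambda e^{t\langle c,x\rangle}$, where
\[
\ln\Lambda=nD-n\ln\cosh t-t\sqrt{2n\ln(20Q)}-\ln s,
\]
and let $w_1=\max\{w_0,v\}$. The queries made on $w_0$ are independent of $c$, and each has $\R_t(u)\le n\ln\cosh t-nD$. By \eqref{eq:slack} with $\alpha=1/(20Q)$, with probability at least $0.95$ all of them satisfy
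\begin{equation}\label{eq:e3}
\max_xu(x)v(x)=\Lambda e^{\delta_t(c,u)}<1/s.
\end{equation}

Run the algorithm on $w_0$ and $w_1$ with the same random choices. Under \eqref{eq:e2} and \eqref{eq:e3}, the functions $uw_0$ and $uw_1$ have the same maximizers, and $w_0=w_1$ at those points. By induction on the queries, the two runs coincide. Since $3(0.05)+2/3<1$, with positive probability \eqref{eq:e1}--\eqref{eq:e3} hold and both runs succeed. Then
\[
\gamma\ge\ln\frac{Z(w_1)}{Z(w_0)}\ge\ln\frac{\Lambda(2\cosh t)^n}{40n2^n}=nD-t\sqrt{2n\ln(20Q)}-\ln(400n^2Q).\qedhere
\]
\end{proof}

\subsection{Extracting a Code}

Draw $x$ from $u$ and let $c=x\odot N_\sigma$. The joint distribution is
\begin{equation}\label{eq:P}
P(x,c)=\frac{u(x)e^{t\langle c,x\rangle}}{(2\cosh t)^n}=u(x)\,e^{-nh(\sigma)-2t(d(x,c)-\sigma n)}.
\end{equation}
Let $X(c)$ be a maximizer of $P(\cdot,c)$. For any distribution $\nu$ on $\Omega$, let $\mathcal K(\nu)$ be the divergence of the law of $(X(c),c)$, with $c\sim\nu$, from $P$. Thus
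\begin{equation}\label{eq:K}
\mathcal K(\nu)=-H(\nu)-\E_\nu\ln P(X(c),c),\qquad\mathcal K(\text{uniform})=nD_t(u).
\end{equation}
Write $X=X(c)$. By the chain rule, the law of $c$ given $X$ has expected divergence at most $\mathcal K(\nu)$ from the product distribution $P(\cdot\mid X)$. Proposition~\ref{prop:marton} and Jensen's inequality therefore give a coupling in which $N_\sigma$ is independent of $X$ and
\begin{equation}\label{eq:couple}
\E\,d(c,X\odot N_\sigma)\le\sqrt{n\,\mathcal K(\nu)/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $f(c)=-\ln\big(2^nP(X(c),c)\big)$ and $\lambda=9\epsilon^2n\ge9$. For uniform $c$ we have $\E f=nD_t(u)$ and $\E e^{-f}\le1$. Hence $\E f_+\le\epsilon^2n+1\le2\epsilon^2n$, and $\Pr[f>\lambda]\le2/9$. Moreover, by Hoeffding's inequality under $P$,
\[
\Pr\big[f(c)\le\lambda,\ d(X(c),c)<(\sigma-3\epsilon)n\big]\le e^\lambda\,P\big[d(x,c)<(\sigma-3\epsilon)n\big]\le e^{\lambda}e^{-2\lambda}.
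\]
So the set $G=\{c:f(c)\le\lambda,\ d(X(c),c)\ge(\sigma-3\epsilon)n\}$ contains at least half of $\Omega$.

Let $\nu$ be uniform on $G$, and let $X=X(c)$ with $c\sim\nu$. The claimed bound on $u(X)$ follows from \eqref{eq:P} and the definition of $G$. Also $\mathcal K(\nu)\le\lambda+\ln2\le2\lambda$, so the right side of \eqref{eq:couple} is at most $3\epsilon n$. By subadditivity of entropy and concavity of $h$, the vector $c\odot X\odot N_\sigma$ has entropy at most $nh(3\epsilon)$. Therefore
\[
(n-1)\ln2\le H(c)\le H(X\odot N_\sigma)+nh(3\epsilon).\qedhere
\]
\end{proof}

\subsection{The Sumset Inequality}

We use a standard continuity bound for conditional entropy.

\begin{lemma}\label{lem:cont}
Let $B,B'$ be random signs and $O,O'$ finitely valued random variables. If the law of $(B,O)$ has divergence at most $\iota$ from that of $(B',O')$, then $|H(B\mid O)-H(B'\mid O')|\le3\iota^{1/4}$.
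\end{lemma}

\begin{proof}
By Pinsker's inequality, the pairs can be coupled to differ with probability $p\le\sqrt\iota$. Let $E$ indicate that they differ. Then
\[
H(B\mid O)\le h(p)+H(B\mid O,E)\le h(p)+p\ln2+H(B'\mid O',E)\le3\sqrt p+H(B'\mid O').
\]
The same argument applies with the pairs exchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sumset}]
Let $Y$ be uniform on $A$ and let $a,b$ be uniform orderings of $\{1,\dots,n\}$, with $X,Y,a,b$ independent. Put $x_k=X_{a_k}$ and $y_k=Y_{b_k}$. The permutation $\pi$ that moves coordinate $b_k$ to position $a_k$ is uniform, and $(x_ky_k)_k$ lists the coordinates of $X\odot\pi Y$. We will replace the $y_k$ one at a time by independent signs of about the same conditional entropy. Let $L=\lceil\sqrt n\rceil$.

\medskip\noindent\emph{Step 1: the entropy profile of $Y$.}
Let $\F_k=(b_j,y_j)_{j<k}$, and define
\[
q_k=\Pr[y_k=-1\mid\F_k,b_k],\qquad\eta_k=\E[h(q_k)\mid\F_k].
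\]
The variables $-\ln\Pr[y_k\mid\F_k,b_k]$ sum to exactly $\ln|A|$. Given $\F_k$, the $k$th has mean $\eta_k$ and second moment at most $2$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:total}
\E\Big|\sum_k\eta_k-\ln|A|\Big|\le\sqrt{2n}.
\end{equation}

Given $\F_k$, the pairs $(b_k,y_k)$ and $(b_{k+1},y_{k+1})$ have the same law. Since conditioning reduces entropy, $\E[\eta_{k+1}\mid\F_k]\le\eta_k$. Thus $1-\eta_k$ is a submartingale in $[0,1]$, and for $i\le k$,
\[
\E(\eta_k-\eta_i)^2\le\E(1-\eta_k)^2-\E(1-\eta_i)^2.
\]
Split $\{1,\dots,n\}$ into at most $L$ intervals of length at most $L$. Let $i(k)$ be the first index of the interval containing $k$. Telescoping over the intervals gives $\sum_k\E(\eta_k-\eta_{i(k)})^2\le L$. Let $W_k$ be $\eta_{i(k)}$ rounded down to a multiple of $1/n$, and let $W=(W_k)_k$. Then $W$ is a function of $(b,Y)$, and
\begin{equation}\label{eq:W}
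\sum_k\E|\eta_k-W_k|\le\sqrt{nL}+1,\qquad H(W)\le L\ln(n+1).
\end{equation}

\medskip\noindent\emph{Step 2: the hybrids.}
Given all variables so far, let $z_1,\dots,z_n$ be independent signs with $\Pr[z_k=-1]=h^{-1}(W_k)$. Let $m$ be uniform on $\{0,\dots,L-1\}$ and independent of everything else. Set $n'=n-L$ and
\[
S=(a,\ W,\ m,\ x_{n'+1},\dots,x_{n'+m}).
\]
Revealing a random number of coordinates is the pinning device of \citet{montanari} and \citet{rt}. For $0\le k\le n'$, define
\[
F_k=H\big(x_1y_1,\dots,x_ky_k,\ x_{k+1}z_{k+1},\dots,x_{n'}z_{n'}\ \big|\ S,b_1,\dots,b_k\big).
\]
Given $a$ and $b_{\le n'}$, the vector in $F_{n'}$ lies in a projection of $C\odot\pi A$, whichever way $b$ is completed. Hence
\begin{equation}\label{eq:top}
F_{n'}\le\E_\pi\ln|C\odot\pi A|.
\end{equation}

\medskip\noindent\emph{Step 3: one replacement.}
Fix $1\le k\le n'$. Let $V$ list the $n'-1$ products common to $F_{k-1}$ and $F_k$. Let
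\[
O=(S,b_{<k},V),\qquad\G=(X,a,m,z,W,\F_k).
\]
Note that $\G$ determines $O$ and $x_k$. Given $W$, the variables $(X,a,m,z)$ are independent of $(b,Y)$. Therefore
\[
\iota_k:=I(b_k,y_k;\G\mid\F_k)=I(b_k,y_k;W\mid\F_k),\qquad\text{and so}\quad\sum_k\iota_k\le H(W).
\]
Since $b_k$ is independent of $\F_k$ given $b_{<k}$, we have $I(V;b_k\mid S,b_{<k})\le I(\G;b_k\mid b_{<k})\le\iota_k$. The chain rule now gives
\begin{equation}\label{eq:step}
F_k-F_{k-1}\ge H(x_ky_k\mid O,b_k)-H(x_kz_k\mid O)-\iota_k.
\end{equation}
Let $p=\Pr[x_k=-1\mid O]$. Given $W$, the sign $z_k$ is independent of $(x_k,O)$, so
\begin{equation}\label{eq:z}
H(x_kz_k\mid O)=\E\,\Phi(p,W_k).
\end{equation}

To bound the other entropy in \eqref{eq:step}, draw a pair $(b',y')$ whose law given $\G$ is the law of $(b_k,y_k)$ given $\F_k$ alone. The law of $(\G,b_k,y_k)$ has divergence $\iota_k$ from that of $(\G,b',y')$. By data processing and Lemma~\ref{lem:cont},
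\begin{equation}\label{eq:fresh}
H(x_ky_k\mid O,b_k)\ge H(x_ky'\mid O,b')-3\iota_k^{1/4}.
\end{equation}

Next we show that $x_k$ and $y'$ are nearly independent given $(O,b')$. Let $T=(a,W,b_{<k},V,b')$ and $0\le j<L$. Exchanging $a_k$ with $a_{n'+j+1}$ preserves the joint distribution and exchanges $x_k$ with $x_{n'+j+1}$. It changes $a$ by a bijection, and it fixes $y'$, the rest of $T$, and $x_{n'+1},\dots,x_{n'+j}$. Hence
\[
I(x_k;y'\mid O,b')=\frac1L\sum_{j=0}^{L-1}I\big(x_{n'+j+1};y'\mid T,x_{n'+1},\dots,x_{n'+j}\big)\le\frac{H(y')}L\le\frac1L .
\]
Given $\G$, the index $b'$ is uniform outside $b_{<k}$, so $\Pr[x_k=-1\mid O,b']=p$. Let $q=\Pr[y'=-1\mid O,b']$. Apply Lemma~\ref{lem:cont} to compare with the law under which $x_k$ and $y'$ are conditionally independent. This gives
\begin{equation}\label{eq:indep}
H(x_ky'\mid O,b')\ge\E\,\Phi(p,h(q))-3L^{-1/4}.
\end{equation}

Finally, $q$ is a conditional expectation of $q'=\Pr[y'=-1\mid\G,b']$, and $\E[h(q')\mid\G]=\eta_k$. Concavity of $h$ gives $\E[h(q)\mid O]\ge\E[\eta_k\mid O]$. Both $p$ and $W_k$ are functions of $O$, and $\Phi(p,\cdot)$ is convex, non-decreasing and $1$-Lipschitz. So
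\begin{equation}\label{eq:jensen}
\E\,\Phi(p,h(q))\ge\E\,\Phi\big(p,\E[\eta_k\mid O]\big)\ge\E\,\Phi(p,W_k)-\E|\eta_k-W_k|.
\end{equation}
Combining \eqref{eq:step}--\eqref{eq:jensen},
\[
F_{k-1}-F_k\le\iota_k+3\iota_k^{1/4}+3L^{-1/4}+\E|\eta_k-W_k|.
\]
Sum over $k$ and use H\"older's inequality and \eqref{eq:W}:
\begin{equation}\label{eq:sum}
F_0-F_{n'}\le H(W)+3n^{3/4}H(W)^{1/4}+3nL^{-1/4}+\sqrt{nL}+1=O(n^{7/8}\ln n).
\end{equation}

\medskip\noindent\emph{Step 4: equalizing the noise.}
For $\xi\in[0,\ln2]^n$, let $\Psi(\xi)$ be the entropy of $X$ after each coordinate $i$ is negated independently with probability $h^{-1}(\xi_i)$. Restoring the last $L$ products and removing the pinned coordinates each cost at most $L$, so
\[
F_0\ge H\big((x_kz_k)_{k\le n}\mid a,W\big)-2L=\E\,\Psi(\xi)-2L,\qquad\text{where }\xi_{a_k}=W_k.
\]
As a function of one $\xi_i$, the entropy $\Psi$ is a constant plus an average of functions $\Phi(p,\xi_i)$. So it is convex, non-decreasing and $1$-Lipschitz in each coordinate.

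Condition on $W$, and let $\bar W$ be the mean of its entries. Then $\xi$ is a uniform rearrangement of $W$. Let $\xi'$ consist of $n$ independent uniform draws from the entries of $W$. There are at most $L$ distinct values, with multiplicities $n_v$ in $W$. Their counts in $\xi'$ deviate from the $n_v$ by at most $\sum_v\sqrt{n_v}\le\sqrt{nL}$ in total, in expectation. Correcting uniformly chosen surplus entries couples $\xi'$ with $\xi$ so that they differ in at most $\sqrt{nL}$ places on average. Jensen's inequality, applied to one coordinate of $\xi'$ at a time, now gives
\[
\E[\Psi(\xi)\mid W]+\sqrt{nL}\ge\Psi(\bar W,\dots,\bar W)\ge H(X\odot N_\sigma)-\big(nh(\sigma)-n\bar W\big)_+ .
\]
By \eqref{eq:total} and \eqref{eq:W}, $\E\big|n\bar W-\ln|A|\big|=O(n^{3/4})$. Hence
\[
F_0\ge H(X\odot N_\sigma)-\big(nh(\sigma)-\ln|A|\big)_+-O(n^{3/4}).
\]
Together with \eqref{eq:top} and \eqref{eq:sum}, this proves the lemma. All implied constants are absolute.
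\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Symmetry of $\U$ makes every query legal. For each $x$ we have $\E\,u_j(c\odot\pi x)=2^{-n}$, so each of the $Jk$ values has expectation at most $Z(w)$. By Markov's inequality, $\psi\le\ln Z(w)$ with probability at least $0.95$.

For the other direction we pass to a level set, as in \citet{wish}. Let $w_{(i)}$ be the $i$th largest weight. Since $\sum_{i\le2^n}1/i\le n+1$, some $i$ has $i\,w_{(i)}\ge Z(w)/(n+1)$. So there is a non-empty set $A$ on which
\[
w\ge\frac{Z(w)}{(n+1)|A|}.
\]
Choose $j$ with $\big|nh(\sigma_j)-\ln|A|\big|\le\epsilon n$. Apply Lemma~\ref{lem:code} to $u_j$, and let $C$ be the support of the resulting vector. The set $c\odot\pi A$ meets $C$ exactly when $c\in C\odot\pi A$. By Jensen's inequality and Lemma~\ref{lem:sumset}, this has probability
\[
2^{-n}\,\E_\pi|C\odot\pi A|\ge\tfrac12\exp\big(-nh(3\epsilon)-n\epsilon-\kappa_n\big)\ge3/k.
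\]
So it happens in some repetition with probability at least $1-e^{-3}>0.95$. In that case
\[
\ln\hat Z\ge n\big(h(\sigma_j)-9\epsilon^2-6t_j\epsilon\big)+\ln\frac{Z(w)}{(n+1)|A|}\ge\ln Z(w)-n\big(\epsilon+9\epsilon^2+6t_j\epsilon\big)-\ln(n+1).
\]
From $\epsilon\le h(\sigma_j)\le2\sqrt{\sigma_j}$ we get $t_j\le\ln(2/\epsilon)$. Also $\ln(20Jk)=O\big(n\epsilon\ln(1/\epsilon)+n^{7/8}\ln n\big)$. Both claims follow, with success probability at least $0.9$.
\end{proof}

\subsection{Log-Supermodular Functions}

\begin{proof}[Proof of Theorem~\ref{thm:lsm}]
Let $\rho=\tanh t=1-2\sigma$, $\ell=\ln(1+e^{-2t})$ and $\tau=\sqrt{\rho^3\ell/40}$. Since $\rho\ell\le\rho(1-\rho)/(1+\rho)<0.18$, we have $\tau\le0.07\rho$. Suppose for contradiction that $D_t(u)\le\tau^2$.

\medskip\noindent\emph{Step 1: biased signs.}
The function $P$ in \eqref{eq:P} is log-supermodular in $(x,c)$ jointly:
\[
P(x,c)\,P(x',c')\le P(x\wedge x',c\wedge c')\,P(x\vee x',c\vee c').
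\]
Taking $x,x'$ to be maximizers for $c,c'$ gives three standard facts \citep{topkis}. Each $P(\cdot,c)$ has a largest maximizer, which we choose as $X(c)$. The map $X$ is non-decreasing. The function $g(c)=\ln P(X(c),c)$ is supermodular.

Let $\nu_\theta$ be the product distribution with $\E c_i=\theta$, and let $K(\theta)=\mathcal K(\nu_\theta)/n$. The second derivative of $\E_{\nu_\theta}g$ in $\theta$ is a non-negative combination of mixed second differences of $g$. So $\E_{\nu_\theta}g$ is convex in $\theta$, and \eqref{eq:K} gives
\begin{equation}\label{eq:bias}
\frac{K(\theta)+K(-\theta)}2\le D_t(u)+\ln2-h\Big(\frac{1+\theta}2\Big)\le\tau^2+\theta^2.
\end{equation}
In particular, $\sqrt{2K(\theta)}+\sqrt{2K(-\theta)}\le4\tau$ for $|\theta|\le\tau$. Let $M(\theta)=\frac1n\sum_i\E_{\nu_\theta}X_i$. The coupling \eqref{eq:couple} shows that
\begin{equation}\label{eq:moments}
|\theta-\rho M(\theta)|\le\sqrt{2K(\theta)},\qquad\tfrac1n\E_{\nu_\theta}\langle c,X\rangle\ge\rho-\sqrt{2K(\theta)}.
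\end{equation}

\medskip\noindent\emph{Step 2: the maximizer often moves, and moves by small blocks.}
Let $c^{i+}$ and $c^{i-}$ be $c$ with its $i$th sign set to $+1$ and $-1$. Let $B_i$ be the set of coordinates where $X(c^{i+})$ and $X(c^{i-})$ differ. This set does not depend on $c_i$. Call $i$ \emph{pivotal} if $i\in B_i$.

From now on let $\theta$ be uniform on $[-\tau,\tau]$, let $c\sim\nu_\theta$, and let $i$ be an independent uniform index. Differentiating and using monotonicity of $X$ gives Russo's formula $M'(\theta)=\E[\,|B_i|\mid\theta\,]$. By \eqref{eq:moments},
\[
\E|B_i|=\frac{M(\tau)-M(-\tau)}{2\tau}\le\frac{2\tau+4\tau}{2\tau\rho}=\frac3\rho.
\]
Condition on $\theta$, $i$ and all signs but $c_i$. If $i$ is pivotal, then $c_iX_i=1$. Otherwise $X_i$ is constant, and $c_iX_i$ has mean at most $\tau$. On the other hand, \eqref{eq:moments} gives $\E c_iX_i\ge\rho-2\tau$. Therefore
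\begin{equation}\label{eq:blocks}
\phi:=\Pr[i\text{ pivotal}]\ge\rho-3\tau\ge0.79\rho,\qquad1\le\bar B:=\E\big[\,|B_i|\ \big|\ i\text{ pivotal}\big]\le\frac3{\rho\phi}.
\end{equation}

\medskip\noindent\emph{Step 3: the moves can be combined.}
Let $r_c(x)=P(x,c)/P(X(c),c)\le1$. The chain rule for divergence, conditioning on $c$, gives
\begin{equation}\label{eq:minent}
nK(\theta)\ge\E_{\nu_\theta}\big[-\ln P(X(c)\mid c)\big]=\E_{\nu_\theta}\ln\sum_xr_c(x).
\end{equation}
Since $r_c$ is log-supermodular and at most $1$, both $r_c(x\vee y)$ and $r_c(x\wedge y)$ are at least $r_c(x)r_c(y)$.

Fix $c$. For pivotal $i$, let $X^i$ be the value of $X$ after $c_i$ is negated, and let $r_i=r_c(X^i)$. Mark each coordinate independently with probability $s=1/\bar B$. Let $I$ be the set of pivotal $i$ such that $c_i=-1$ and $i$ is the only marked element of $B_i$. For $i\in I$, the point $X^i$ is obtained from $X(c)$ by raising the coordinates in $B_i$, and $B_i\cap I=\{i\}$. So the joins $X(c)\vee\bigvee_{i\in I'}X^i$ are distinct for distinct $I'\subseteq I$, and
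\[
\sum_xr_c(x)\ge\prod_{i\in I}(1+r_i).
\]
The same holds for the pivotal indices with $c_i=+1$, using meets. Take logarithms, average the two bounds, and take the expectation over the marks. With the convention $0^0=1$,
\begin{equation}\label{eq:marks}
\ln\sum_xr_c(x)\ge\frac12\sum_{i\text{ pivotal}}s(1-s)^{|B_i|-1}\ln(1+r_i).
\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
For pivotal $i$, write $x^\pm=X(c^{i\pm})$. The values $r,r'$ of $r_i$ at $c^{i-}$ and $c^{i+}$ satisfy
\[
rr'=\frac{P(x^+,c^{i-})}{P(x^+,c^{i+})}\cdot\frac{P(x^-,c^{i+})}{P(x^-,c^{i-})}=e^{-4t}.
\]
Hence $\ln(1+r)+\ln(1+r')\ge2\ln(1+\sqrt{rr'})=2\ell$. Each value of $c_i$ has probability at least $(1-\tau)/2$, so the mean of $\ln(1+r_i)$ over $c_i$ is at least $(1-\tau)\ell$.

Combine this with \eqref{eq:minent} and \eqref{eq:marks}. Apply Jensen's inequality to $|B_i|$, and then use $(1-1/\bar B)^{\bar B-1}\ge1/e$ and \eqref{eq:blocks}:
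\[
\E K(\theta)\ge\frac{(1-\tau)\ell\phi}2\,s(1-s)^{\bar B-1}\ge\frac{(1-\tau)\ell\rho\phi^2}{6e}\ge\frac{0.93\cdot0.79^2}{6e}\,\rho^3\ell>0.035\,\rho^3\ell.
\]
But averaging \eqref{eq:bias} over $\theta$ gives $\E K(\theta)\le\frac43\tau^2=\rho^3\ell/30<0.034\,\rho^3\ell$. This contradiction shows that $D_t(u)>\rho^3\ell/40$.
\end{proof}

\end{document}
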